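# Sharp Portfolio Laws for the Weakest Task Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling observation sources protects a task against environments in which one source loses its Fisher information. The Fisher-glass portfolio law measures this protection in a fixed direction, but the certificate depends on the weakest direction, which moves with the environment. Here we determine the best bound for the weakest direction that follows from bounds on fixed ones. Suppose each of $K$ independent, bounded $d\times d$ information matrices is at most $t^2$ in any fixed direction with probability $O(t^\gamma)$. Then the weakest pooled information is at most $t^2$ with probability $O(t^\Gamma)$, where

$$\Gamma=\max\bigl\{0,\ K\gamma-d+1,\ (\gamma+1-\lceil\gamma\rceil)(\lceil\gamma\rceil K-d+1)\bigr\},$$

and an explicit example attains this order. For fixed $\gamma$, guaranteeing a positive certificate therefore takes $d/\lceil\gamma\rceil+O(1)$ sources. If independence is replaced by the same bound conditional on earlier sources, the exponent is unchanged, but the worst-case probability gains a factor $\log^{K-1}(1/t)$ in an explicit range of dimensions. For a scalar task with no assumption on pure nuisance directions, each shared nuisance coordinate can cancel one independent source, and two can cancel any number of dependent sources. Constants in the probability bounds may depend on $d$ and $K$.

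## 1 Introduction

Several data sources can each inform every fixed task contrast in almost all environments while some contrast remains unresolved in every environment. We ask how many sources rule this out, and how heavy the inverse-information tail can remain after pooling.

Mansouri [1] audits classifiers through the upper tail of $1/\lambda$, where $\lambda$ is the smallest eigenvalue of nuisance-adjusted information. The unstabilized certificate is positive exactly when $\mathbb E\lambda^{-1}<\infty$. One remedy for a vanishing certificate is the portfolio law of Mansouri and Arai [2], which [1] derives again and tests. With $K$ independent scalar branches, the inverse-information exponent rises from $1/2$ to $K/2$, so three branches suffice. Appendix A.2 of [1] cautions that this calculation does not cover a minimum eigenvalue. We determine how far it extends.

The answer depends on the branch exponent $\gamma$ through its ceiling; the scalar law has $\gamma=1$. For bounded branches in dimension 100, the number needed to guarantee a positive certificate is 104 at $\gamma=0.5$ and 102 at $\gamma=1$. It falls to 55 at $\gamma=1.2$, and only to 51 at $\gamma=2$. The usual covering argument misses this effect.

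Our contributions are:

- **A sharp law for independent branches.** We find the optimal tail exponent for arbitrary positive directional exponents, with bounded or polynomially tailed matrices. One portfolio attains it at all scales.
- **The exact cost of dependence.** For bounded branches with a common conditional exponent, we find the worst-case probability at each scale, including its power of the logarithm.
- **The cost of uncontrolled nuisance directions.** For a scalar task, we find the optimal exponent for every nuisance dimension, with and without independence.

## 2 Branch Portfolios and Directional Information

### 2.1 Pooled Information After Nuisance Profiling

Probabilities refer to a random environment. Branch $k$ has a positive-semidefinite information matrix $M_k$ on $d_T\ge1$ task coordinates and $d_N\ge0$ shared nuisance coordinates. Put $d=d_T+d_N$ and $D=d-1$.

When each observation's source is recorded, information adds. Fixed positive allocation weights affect only constants, so we set

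$$J=\sum_{k=1}^K M_k,\qquad \lambda=\min\{x^\top Jx:\ x=(u,a),\ \|u\|=1,\ a\in\mathbb R^{d_N}\}.$$

If the nuisance block is invertible, $\lambda$ is the smallest eigenvalue of the Schur complement. Branch-specific nuisances are covered by taking $d_N=0$ and letting $M_k$ be the branch's efficient information. The unstabilized certificate is

$$I_\alpha^{\rm FG}=[\operatorname{CVaR}_\alpha(\lambda^{-1})]^{-1},\qquad 0<\alpha<1,$$

where $\operatorname{CVaR}_\alpha$ is the mean of the upper tail of mass $1-\alpha$.

All our examples occur in binary classification. A logistic model whose covariate is uniform on the columns of $2\sqrt d\,M^{1/2}$ has Fisher information $M$ at the zero parameter.

### 2.2 Directional Assumptions

Fix $H\ge1$, exponents $\gamma_k>0$, and $q\in(0,\infty]$. We consider the conditions

$$\Pr(x^\top M_kx\le t^2)\le Ht^{\gamma_k}\qquad(\|x\|\ge1,\ t>0),\tag{A}$$

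$$\Pr(\|M_k\|_{\rm op}>R^2)\le HR^{-q}\qquad(R\ge1).\tag{B}$$

For $q=\infty$, condition (B) means $M_k\preceq I$, and we call the branches **bounded**. Branches are **sequential** if they are adapted to a filtration $(\mathcal F_k)$ and the directional condition holds for the conditional law of $M_k$ given $\mathcal F_{k-1}$.

Positive constants $c,C$ may depend on $d$, $K$, $H$ and the exponents, but not on any threshold. In every example, $H$ depends only on $d$, $K$ and the exponents. A tail $\Pr(\lambda\le t^2)\asymp t^\Gamma$ corresponds to $\beta=\Gamma/2$ in the notation of [1].

## 3 Information Tails in the Weakest Direction

### 3.1 Independent Branches

For nonnegative integers $j$ and $j_1,\dots,j_K$, define

$$\phi_k(j)=\frac{(\gamma_k-j)_+}{1+j/q},\qquad \Gamma=\min_{j_1+\dots+j_K=D}\ \sum_{k=1}^K\phi_k(j_k).\tag{1}$$

**Theorem 1 (Independent portfolio law).** *Independent branches satisfying (A) and (B) obey*

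$$\Pr(\lambda\le t^2)\le Ct^\Gamma\qquad(0<t\le1).$$

*Condition (B) is unnecessary if every $\gamma_k\le1$. Conversely, there are independent branches satisfying (A) and (B), identically distributed if the $\gamma_k$ agree, with $\Pr(\lambda\le t^2)\ge ct^\Gamma$ for all $0<t\le1$.*

For a common exponent $\gamma$, write

$$m=\lceil\gamma\rceil,\qquad \sigma=\gamma+1-m\in(0,1].$$

When $q=\infty$, the successive decrements of $\phi_k$ are $m-1$ ones, then $\sigma$, then zeros. The minimum in (1) uses the $D$ largest decrements across branches. Hence

$$\Gamma=\begin{cases}K\gamma-D,& D\le(m-1)K,\\ \sigma(mK-D),&(m-1)K\le D\le mK,\\ 0,&D\ge mK.\end{cases}\tag{2}$$

Covering the sphere gives only $(K\gamma-D)_+$. For noninteger $\gamma$, this is strictly smaller throughout the interior of the middle range. Appendix A.1 proves the upper bound.

### 3.2 A Worked Collapse Mechanism

Let $P$ be a uniformly random orthogonal projection of rank $j<\min\{\gamma,d\}$. Take an independent $\tau\in[0,1]$ with $\Pr(\tau\le t)=t^{\gamma-j}$, and put

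$$M=P+\tau^2(I-P).$$

A fixed direction has information at most $t^2$ only if $\tau\le t$ and the direction lies within $t$ of $\ker P$. The probability is $O(t^{\gamma-j}t^j)$, so (A) holds.

The weakest direction is chosen after the projections are drawn. If their ranks sum to less than $d$, it can lie in all their kernels, and the factors $t^j$ disappear. Equation (1) finds the most likely way to distribute these ranks. Appendix A.2 gives the general construction.

### 3.3 Sequentially Dependent Branches

A later source may be built using earlier ones. Moderate degeneracies can then reinforce each other.

**Theorem 2 (Sequential portfolio law).** *Let bounded sequential branches satisfy (A) with a common exponent $\gamma$. Define $\Gamma$ by (2), and put*

$$\nu=\begin{cases}K-1,&\gamma\notin\mathbb Z\ \text{ and }\ (m-1)K<D<mK,\\0,&\text{otherwise.}\end{cases}$$

*Then*

$$\Pr(\lambda\le t^2)\le Ct^\Gamma\log^\nu(e/t)\qquad(0<t\le1).$$

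*For each $t\in(0,1]$, some such sequence satisfies the reverse inequality with $c$ in place of $C$.*

The upper bound follows the volume of the directions that remain weak after each branch. The lower bound uses an autoregression whose innovations can split one large degeneracy in about $\log^{K-1}(1/t)$ ways. Appendices A.3 and A.4 give the proofs.

### 3.4 Shared Nuisance Without Conditioning

Condition (A) also controls pure nuisance directions. For a scalar task, it is natural to require only that no fixed nuisance coefficient often reproduces the task score:

$$\Pr(x^\top M_kx\le t^2)\le Ht^\gamma\qquad(x=(1,a),\ a\in\mathbb R^{d_N},\ t>0).\tag{A$'$}$$

**Theorem 3 (Uncontrolled nuisance directions).** *Let $d_T=1$ and $d_N\ge1$. Consider bounded branches satisfying (A′), and let $0<t\le1$.*

*(a) Independent branches obey $\Pr(\lambda\le t^2)\le Ct^{\gamma(K-d_N)_+}$. For each $t_0\in(0,1)$, an i.i.d. portfolio attains this order for all $t\in[t_0,1]$, with a constant independent of $t_0$.*

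*(b) If $d_N=1$, sequential branches obey $\Pr(\lambda\le t^2)\le Ct^{\gamma(K-1)}\log^{K-1}(e/t)$.*

*(c) If $d_N\ge2$, then for every $K$, $\gamma$ and $t$ there are sequential branches, with $H=4^\gamma$, for which $\lambda\le t^2$ surely.*

For bounded branches under (A), a nuisance coordinate lowers the exponent by at most one. Under (A′), it can remove a branch's entire exponent $\gamma$. The proof is in Appendix A.5.

## 4 Branch Counts and Least Squares

**Corollary 1 (Number of branches).** *Fix $\alpha$ and a common exponent $\gamma$, and let $H$ be large enough to admit the examples above. The infimum of $I_\alpha^{\rm FG}$ over bounded portfolios behaves as follows.*

*(a) Under (A), for either independent or sequential branches, it is positive exactly when*

$$K>\min\Bigl\{\frac{d+1}{\gamma},\ \frac{d-1+2/\sigma}{m}\Bigr\}.$$

*Otherwise a single i.i.d. portfolio has $I_\alpha^{\rm FG}=0$.*

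*(b) For a scalar task under (A′), with independent branches or with sequential branches and $d_N=1$, it is positive exactly when $K>d_N+2/\gamma$. For sequential branches with $d_N\ge2$, it is zero for every $K$.*

The least $K$ in (a) is $d/\lceil\gamma\rceil+O_\gamma(1)$. At $\gamma=1$ it is $d+2$, which recovers three branches in the scalar case.

**Table 1.** Branches that guarantee a finite inverse-information mean for bounded portfolios under (A), with $d=100$.

| $\gamma$ | One fixed direction | Weakest direction, by covering | Weakest direction, exact |
|---|---|---|---|
| 0.5 | 5 | 203 | 104 |
| 1 | 3 | 102 | 102 |
| 1.2 | 2 | 85 | 55 |
| 2 | 2 | 51 | 51 |

The rank-one case also gives the exact sample size at which a small-ball condition guarantees finite regression risk.

**Corollary 2 (Least squares).** *Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, with $n\ge d$. Suppose $\Pr(|u\cdot X_1|\le t)\le Ht^\gamma$ for all unit $u$ and all $t>0$, where $0<\gamma\le1$. Then*

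$$\Pr\Bigl(\lambda_{\min}\Bigl(\sum_iX_iX_i^\top\Bigr)\le t^2\Bigr)\le\binom n{d-1}(Hd^\gamma t^\gamma)^{n-d+1}.$$

*Consider well-specified linear regression with unrestricted coefficients and Gaussian noise of positive variance. Its minimax expected excess risk is finite for every square-integrable design satisfying this assumption for some $H$ if and only if $n>d-1+2/\gamma$.*

Appendix A.6 proves both corollaries.

## 5 Related Work

**Information tails and portfolios.** The certificate and the scalar portfolio law are due to [1,2]. Their geometric tail theorem applies to a minimum eigenvalue once its null set, vanishing order and nearby density are known. Our assumptions concern one branch and one direction at a time.

**Smallest eigenvalues.** The closest result is Mourtada's [3]. For i.i.d. rank-one branches under (A), with $K\ge6d/\gamma$, it gives order $t^{\gamma K/3}$ in our notation. He also notes an extension to random quadratic forms. We obtain the optimal rank-one exponent $\gamma(K-d+1)$ for every $K\ge d$, although his constants have better dependence on dimension. Small-ball bounds such as [4] address thresholds of constant order. For integer $\gamma$, equation (2) agrees with the classical Wishart exponent. Rudelson and Vershynin [5] extend that exponent to independent subgaussian entries, up to an exponentially small term.

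**Dependent information.** Findley and Wei [6] and Chan and Ing [7] derive inverse moments of information matrices from anti-concentration assumptions in time series. The covering bound is standard in this setting, and we claim no novelty for it. Chen, Qian, Rakhlin and Zhivotovskiy [8] show that nontrivial scale-invariant self-normalized martingale bounds exist in dimension one and fail in general in dimension two. Their result suggested the analogous split in Theorem 3.

**Proof techniques.** Maximum-volume row selection is a standard tool in matrix approximation [9]. The upper bound in Theorem 3(a) is the support-constraint argument of Calafiore and Campi [10]. The example in Theorem 2 was guided by Horn's construction of matrices with prescribed eigenvalues and singular values [11].

## 6 Limitations

**Constants and worst cases.** The results are sharp in their dependence on $t$; we do not optimize constants in $d$ or $K$. The examples for the logarithmic factor and for Theorem 3 depend on the threshold. We do not claim that one law attains those bounds at all scales.

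**Remaining cases.** We do not determine the exponent for heavy-tailed sequential branches, or for vector tasks with uncontrolled nuisance directions. The logarithmic power in Theorem 3(b) is only an upper bound.

**Interpretation.** The theorems concern population information. Converting them into classification lower bounds still requires the distinguishability and decision-separation conditions of [1].

## 7 Conclusion

The scalar portfolio law extends to the weakest task direction, with an exponent set by the most likely way for branch ranks to sum to less than the dimension. For bounded branches controlled in every direction, a positive certificate requires about $d/\lceil\gamma\rceil$ branches in the worst case, and sequential dependence leaves that count unchanged. Control of nuisance directions is necessary for this conclusion: without it, two shared nuisance coordinates can defeat a dependent portfolio of any size.

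## Appendix A: Proofs of the Main Results

It suffices to prove Theorems 1 and 2 for $\lambda_{\min}(J)$. The upper bounds transfer because $\lambda\ge\lambda_{\min}(J)$.

For the lower bounds, suppose $\lambda_{\min}(J)\le t^2$. Dividing a unit eigenvector by a coordinate of largest magnitude gives an index $i$ and a vector $x$ with

$$x_i=1,\qquad\|x\|_\infty=1,\qquad x^\top Jx\le dt^2.\tag{3}$$

The examples for both theorems are orthogonally invariant, so the existence of such an $x$ has the same probability for each $i$. Taking $i$ to be a task coordinate gives

$$\Pr(\lambda\le dt^2)\ge d^{-1}\Pr(\lambda_{\min}(J)\le t^2).$$

For $d=1$, both upper bounds follow by applying (A) to each branch in turn. We therefore assume $D\ge1$ in Appendices A.1 and A.3.

### A.1 Maximum-Volume Rows and the Independent Bound

**Lemma A.1.** *Let a finite family of vectors in $\mathbb R^d$ span at least $D$ dimensions. Suppose some unit $u$ satisfies $|a\cdot u|\le s$ for every member $a$. Choose members $a_1,\dots,a_D$ spanning a parallelepiped of largest $D$-volume, and let $w$ be a unit normal to them. Then every member has the form*

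$$a=\theta_0w+\sum_{i=1}^D\theta_ia_i,\qquad|\theta_0|\le ds,\quad|\theta_i|\le1\ \ (i\ge1).$$

*Proof.* Let $V>0$ be the largest volume. Replacing $a_i$ by $a$ and projecting onto $w^\perp$ gives volume $|\theta_i|V$. Projection cannot increase volume, so $|\theta_i|\le1$.

Let $N$ have rows $a_1,\dots,a_D,a$. Then $|\det N|=|\theta_0|V$ and $(\det N)u=\operatorname{adj}(N)Nu$. The norm of each column of $\operatorname{adj}(N)$ is the volume spanned by $D$ rows of $N$, and is therefore at most $V$. Each entry of $Nu$ has magnitude at most $s$. Thus $|\theta_0|V\le dVs$. ∎

*Proof of the upper bound in Theorem 1.* Put $A_k=(M_k+t^2I)^{1/2}$. If $\lambda_{\min}(J)\le t^2$, Lemma A.1 applies with $s=2t$ to the $Kd$ rows of these matrices.

By a union bound, fix the positions of the $D$ selected rows. Let $j_k$ of them belong to branch $k$. For $0<j_k<\gamma_k$, set

$$R_k=t^{-(\gamma_k-j_k)/(q+j_k)},$$

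which equals one if $q=\infty$. Set $R_k=1$ for all other branches.

Call branch $k$ *exposed* if $j_k\ge\gamma_k$, or if $0<j_k<\gamma_k$ and $\|M_k\|_{\rm op}>R_k^2$. With the row positions fixed, this event depends only on $M_k$ and has probability at most $Ht^{\phi_k(j_k)}$. This is the only use of (B), and it is needed only when $0<j_k<\gamma_k$.

By another union bound, fix the set $S$ of exposed branches. Condition on $(M_k)_{k\in S}$. Let $W$ be the orthogonal complement of the selected rows in those branches. This subspace is now fixed, and the remaining branches retain their independent laws.

On the event under consideration, $\dim W=1+\sum_{k\notin S}j_k$. Consider the parallelepiped

$$B=\{x\in W:\ 1\le w\cdot x\le2,\ \ |a_i\cdot x|\le t\text{ for all }i\}.$$

A selected row from a branch $k\notin S$ has norm at most $2R_k$. Hadamard's inequality gives

$$\operatorname{vol}_W(B)\ge\prod_{k\notin S}(t/R_k)^{j_k}.\tag{4}$$

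For $x\in B$, Lemma A.1 gives $|a\cdot x|\le4dt+Dt\le5dt$ for every row $a$. Hence $\|A_kx\|\le Lt$, where $L=5d^{3/2}$. Since $A_k\succeq tI$, also $\|x\|\le L$. Therefore $B$ is contained in

$$Z=\{x\in W:\ 1\le\|x\|\le L,\ \ x^\top M_kx\le L^2t^2\text{ for all }k\notin S\}.$$

By Fubini's theorem, independence and (A), the conditional mean of $\operatorname{vol}_W(Z)$ is at most $C\prod_{k\notin S}t^{\gamma_k}$. Markov's inequality and (4) bound the conditional probability of the event by

$$C\prod_{k\notin S}t^{\gamma_k-j_k}R_k^{j_k}=C\prod_{k\notin S}t^{\phi_k(j_k)}.$$

Multiplying by the probability that every branch in $S$ is exposed gives $Ct^{\sum_k\phi_k(j_k)}\le Ct^\Gamma$. The union bounds have at most $2^K\binom{Kd}{D}$ terms. ∎

### A.2 An Extremal Independent Portfolio

Each branch independently draws a type $j$ uniformly from $\{0,\dots,D\}$, and then a uniformly random orthogonal projection $P$ of rank $j$. For a unit $x$ and $j\ge1$, the variable $\|Px\|^2$ has law $\operatorname{Beta}(j/2,(d-j)/2)$. Thus, for every type,

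$$\Pr(\|Px\|\le s)\le Cs^j.\tag{5}$$

If $j\ge\gamma_k$, put $M_k=P$ and $\tau_k=0$. Conditions (A) and (B) then hold.

Otherwise write $\phi=\phi_k(j)$. Independently draw $\tau_k\in[0,1]$ with $\Pr(\tau_k\le s)=s^\phi$, and put

$$M_k=R^2P+\tau_k^2(I-P),\qquad R=\tau_k^{-\phi/q}.$$

For finite $q$ we have $\Pr(R>y)=y^{-q}$ for $y\ge1$, and for $q=\infty$ we have $R=1$. So (B) holds.

For unit $x$ and $t\le1$, the inequality $x^\top M_kx\le t^2$ requires $\tau_k\le t$ and $\|Px\|\le t^{1+\phi/q}$. By (5), its probability is at most

$$Ct^{\phi+j(1+\phi/q)}=Ct^{\gamma_k}.$$

So (A) holds. Mixing the types preserves both conditions.

With probability at least $ct^\Gamma$, the types form a minimizing tuple in (1) and every $\tau_k\le t/\sqrt K$. The ranks then sum to $D$, so some unit vector is annihilated by all the projections. This vector gives $\lambda_{\min}(J)\le t^2$, completing the proof of Theorem 1. ∎

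### A.3 Volume Contraction and the Sequential Bound

**Lemma A.2.** *Let $X_1,\dots,X_K\ge0$ be adapted, with $\Pr(X_k\ge z\mid\mathcal F_{k-1})\le C_0z^{-p}$ for all $z\ge1$, where $p>0$ and $C_0\ge1$. Then, for a constant $C$ depending on $C_0,p,K$,*

$$\Pr\Bigl(\prod_kX_k\ge z\Bigr)\le Cz^{-p}\log^{K-1}(ez)\qquad(z\ge1).$$

*Proof.* Given the past, $\log^+(X_k/C_0^{1/p})$ is stochastically dominated by an exponential variable of rate $p$. Replacing these variables from last to first shows that their sum is dominated by a gamma variable of shape $K$ and rate $p$. Its tail gives the bound. ∎

*Proof of the upper bound in Theorem 2.* Put $A_k=M_k^{1/2}$ and $r=2\sqrt d\,t$. We may assume that $t$ is small, so that $r\le1$. By a union bound, fix the index $i$ in (3). In the hyperplane $\mathcal H=\{x:x_i=1\}$, define the convex sets

$$Z_0=\{x\in\mathcal H:\|x\|_\infty\le2\},\qquad Z_k=Z_{k-1}\cap\{\|A_kx\|\le r\}.$$

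Write $|\cdot|$ for $D$-dimensional volume. Put $y_k=|Z_k|/|Z_{k-1}|$, with $0/0=0$.

If (3) holds, boundedness shows that $Z_K$ contains a $D$-dimensional ball of radius $t$. Hence

$$\prod_ky_k\ge ct^D.\tag{6}$$

Every point of $\mathcal H$ has norm at least one, so (A) gives $\mathbb E[y_k\mid\mathcal F_{k-1}]\le Hr^\gamma$. Markov's inequality bounds the probability of (6) by $Ct^{K\gamma-D}$. Together with the trivial bound one, this proves all cases with $\nu=0$.

For the remaining cases, we claim that

$$\Pr(y_k\ge zr^m\mid\mathcal F_{k-1})\le Cz^{-\sigma}\qquad(z\ge1).\tag{7}$$

If $z>1/r$, Markov's inequality gives $Hr^{\sigma-1}/z\le Hz^{-\sigma}$. Otherwise put $\rho=1/z\in[r,1]$. Condition on the past and assume $|Z_{k-1}|>0$.

Let $B_s$ denote the centered Euclidean ball of radius $s$ in $\mathbb R^D$. John's ellipsoid theorem supplies an affine bijection $T:\mathbb R^D\to\mathcal H$ with

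$$T(B_1)\subseteq Z_{k-1}\subseteq T(B_D).$$

Let $L$ be the linear part of $f=A_k\circ T$, with singular values $\ell_1,\dots,\ell_D$. These are at most $2\sqrt d$, because $T(B_1)\subseteq Z_0$ and $\|A_k\|_{\rm op}\le1$. Define

$$g(s)=\prod_{l=1}^D\min\{1,s/\ell_l\},\qquad s/0=\infty.$$

Comparison with boxes along the singular vectors shows that $|\{v\in B_R:\|Lv\|\le s\}|\asymp g(s)$ for $1\le R\le2D$.

Suppose $y_k\ge zr^m$. Then some $v_0\in B_D$ has $\|f(v_0)\|\le r$, and

$$T^{-1}Z_k\subseteq v_0+\{v\in B_{2D}:\|Lv\|\le2r\}.$$

Since $T^{-1}Z_{k-1}\supseteq B_1$, it follows that $g(r)\ge cy_k\ge czr^m$. There are two possibilities.

- If at most $m-1$ singular values exceed $\rho$, then $g(\rho)\ge(\rho/(2\sqrt d))^{m-1}$.
- If at least $m$ exceed $\rho$, then $g(\rho)\ge(\rho/r)^mg(r)\ge cz\rho^m=c\rho^{m-1}$.

The set $U=\{v\in B_{D+1}:\|f(v)\|\le2\rho\}$ contains $v_0+\{v\in B_1:\|Lv\|\le\rho\}$. In either case, therefore, $|U|\ge c\rho^{m-1}$.

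The map $T$ is determined by the past, so (A) gives $\mathbb E[|U|\mid\mathcal F_{k-1}]\le C\rho^\gamma$. Markov's inequality bounds the probability in (7) by $C\rho^{\gamma-m+1}=Cz^{-\sigma}$, as claimed.

Finally, apply Lemma A.2 to $X_k=y_k/r^m$. Event (6) requires $\prod_kX_k\ge ct^{D-mK}$. Its probability is at most $Ct^{\sigma(mK-D)}\log^{K-1}(e/t)$. ∎

### A.4 An Autoregression Attaining the Logarithm

When $\nu=0$, the example in Appendix A.2 suffices. Otherwise $0<\sigma<1$, and

$$h=D-(m-1)K\in\{1,\dots,K-1\},\qquad\Gamma=\sigma(K-h).$$

It suffices to treat $t\le e^{-2}$ and obtain $\lambda_{\min}(J)\le Kt^2$ with the required probability. Rescaling $t$ and using monotonicity then gives the full statement.

**Construction.** For each $k$, independently draw a uniformly random orthogonal projection $P_k$ of rank $m-1$, a vector $g_k$ uniform in the unit ball, and $r_k\in[0,1]$ with $\Pr(r_k\le s)=s^\sigma$. Let $\mathcal F_k$ be generated by the first $k$ triples. Set

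$$v_k=p_k+r_kg_k,\qquad M_k=\frac{P_k+v_kv_k^\top}{(K+2)^2},$$

where

$$p_1=0,\qquad p_k=g_{k-1}\ \ (2\le k\le h),\qquad p_k=\frac{r_k}{t}w_{k-1}\ \ (k>h).$$

Here $w_h=r_1\cdots r_hg_h$, and $w_k=v_k$ for $k>h$. Replace $p_k$ by zero whenever its norm exceeds $K$. This ensures $M_k\preceq I$.

The shift $p_k$ depends only on the past and $r_k$. One-dimensional marginals of $g_k$ have bounded density. Since $\sigma<1$, every unit $x$ satisfies

$$\Pr(|v_k\cdot x|\le s\mid\mathcal F_{k-1})\le\mathbb E\min\{1,Cs/r_k\}\le C's^\sigma.\tag{8}$$

Combining this with (5) for the independent projection gives (A), with $H$ independent of $t$.

**A weak direction.** Consider the event

$$r_1\cdots r_h\ge t,\qquad r_k\ge t\ \ (k>h),\qquad r_1\cdots r_K\le t^{K-h}.\tag{9}$$

On this event, the numbers $\pi_k=r_1\cdots r_k/t^{k-h}$ satisfy $t\le\pi_h\le\dots\le\pi_K\le1$. Also $r_k\le\pi_k$ for $k>h$. Induction, starting from $\|w_h\|\le\pi_h$, gives

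$$\|p_k\|\le(k-h)\pi_k,\qquad\|w_k\|\le(k-h+1)\pi_k\qquad(k>h).$$

Thus no shift is replaced by zero.

Choose a unit $x$ annihilated by every $P_k$ and orthogonal to $v_2,\dots,v_h$ and $v_K$. These are $(m-1)K+h=D$ linear constraints. For $k>h$,

$$w_{k-1}\cdot x=\frac t{r_k}\,w_k\cdot x-t\,g_k\cdot x.$$

Starting from $w_K\cdot x=0$, we obtain $|w_k\cdot x|\le Kt$ for all $k\ge h$.

For $2\le k\le h$, we have $g_{k-1}\cdot x=-r_kg_k\cdot x$. Hence $|v_1\cdot x|=|w_h\cdot x|$. Every $|v_k\cdot x|$ is therefore at most $Kt$, and $x^\top Jx\le Kt^2$.

**Probability.** The variables $\xi_k=-\log r_k$ are independent exponentials of rate $\sigma$. Their sum $G$ has a gamma law of shape $K$. It is independent of $(\xi_k/G)_k$, which is uniform on the simplex.

Put $n=K-h$ and $\ell=\log(1/t)\ge2$. With positive probability independent of $t$, each of the $n+1$ blocks $\{1,\dots,h\},\{h+1\},\dots,\{K\}$ contributes at most $G/(n+\tfrac12)$ to the sum. If also $n\ell\le G\le n\ell+1$, each block sum is at most $\ell$, and (9) holds. The gamma density gives probability at least $c\ell^{K-1}t^{\sigma n}$. This completes the proof of Theorem 2. ∎

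### A.5 Uncontrolled Nuisance Directions

Let $f_k(a)=\|M_k^{1/2}(1,a)^\top\|$. If $\lambda\le t^2$, some $a_*$ satisfies $f_k(a_*)\le t$ for every $k$.

**Independent upper bound.** Assume $K>d_N$, since otherwise the claim is trivial. Let $T_k=\{a:f_k(a)\le t\}$. If these closed convex sets intersect, let $a^\circ$ be the unique minimum-norm point of their intersection.

The $T_k$ and the open ball $\{\|a\|<\|a^\circ\|\}$ have empty intersection. By Helly's theorem, at most $d_N+1$ of these sets already have empty intersection, and the ball must be among them. Thus $a^\circ$ is also the minimum-norm point of $\bigcap_{k\in S}T_k$ for some $S$ of size $d_N$.

For fixed $S$, this point is independent of the other branches. Applying (A′) to them gives

$$\Pr(\lambda\le t^2)\le\binom K{d_N}(Ht^\gamma)^{K-d_N}.$$

**Sequential upper bound for one nuisance.** Write $f_k(a)=\|z_k+b_ka\|$, where $\|z_k\|\le1$. Put $a_0=0$ and $\epsilon_k=f_k(a_{k-1})$. If $\epsilon_k>2t$, update $a_k$ to the minimum-norm minimizer of $f_k$. Otherwise put $a_k=a_{k-1}$.

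Suppose $\lambda\le t^2$. At an update, the triangle inequality and Pythagoras' theorem give, respectively,

$$\|b_k\|\,|a_{k-1}-a_*|\ge\epsilon_k/2,\qquad\|b_k\|\,|a_k-a_*|\le t.$$

The distance to $a_*$ is therefore multiplied by at most $2t/\epsilon_k$. Also $\|b_k\|\,|a_*|\le\|z_k\|+t\le2$. At the last update $k$, these facts imply

$$\epsilon_k/2\le2\prod_{\text{updates }l<k}(2t/\epsilon_l).$$

All other steps have $\epsilon_l\le2t$. Hence $\prod_{k=1}^K\epsilon_k\le4(2t)^{K-1}$, which also holds if there are no updates. Each $a_{k-1}$ is determined by the past. Condition (A′) and Lemma A.2, with $X_k=1/\epsilon_k$ and $p=\gamma$, prove part (b).

**A branch with a random nuisance scale.** Fix $s_0\in(0,1]$ and $N=\lceil s_0^{-\gamma}\rceil$. Let $n$ be uniform on $\{1,\dots,N\}$ and independent of the past. Let $b$ equal $4^n$ times a vector determined by the past. Consider the quadratic form

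$$Q(z,a)=\tfrac14\{(z-b\cdot a)^2+s_0^2z^2\}.\tag{10}$$

For fixed $a$, at most one value of $n$ gives $|1-b\cdot a|\le\tfrac12$. The conditional probability that $Q(1,a)\le s^2$ is therefore zero for $s<s_0/2$, and at most $1/N\le(2s)^\gamma$ for $s_0/2\le s\le\tfrac14$. So (A′) holds with $H=4^\gamma$.

In the constructions below, the vectors $b$ take finitely many values. Dividing all of them by one deterministic constant ensures $\|b\|\le1$, and hence $M_k\preceq I$. This changes neither $\lambda$ nor (A′).

**Independent lower bound.** Take $s_0=t_0/\sqrt K$. Each branch independently draws a type uniformly from $\{0,\dots,d_N\}$. Type $i\ge1$ uses (10) with $b=4^ne_i$, where $e_i$ is a coordinate vector. Type zero uses $Q(z,a)=\tau^2z^2$, where $\Pr(\tau\le s)=s^\gamma$ on $[0,1]$.

With probability at least $ct^{\gamma(K-d_N)_+}$, the first $\min\{K,d_N\}$ branches have distinct positive types, and the others have type zero with $\tau\le t/\sqrt K$. Choose $a$ to cancel each residual $1-b\cdot a$. For $t\ge t_0$, this gives $\lambda\le t^2$ and completes part (a).

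**Sequential collapse with two nuisances.** Take $s_0=t/\sqrt K$ and use only two nuisance coordinates. Draw independent uniform $n_k\in\{1,\dots,N\}$. Put

$$R_k=(4^NK/s_0)^k\,4^{n_k},\qquad\theta_k=R_1\sum_{j=2}^kR_j^{-1},$$

so that $\theta_1=0$. Use (10) with

$$b_1=R_1(1,0),\qquad b_k=R_k(-\theta_{k-1},1)\quad(k\ge2).$$

Each $b_k$ has the required form. At $a=(1,\theta_K)/R_1$, we have $b_1\cdot a=1$ and

$$b_k\cdot a=1+\sum_{j>k}R_k/R_j\in[1,1+s_0]\qquad(k\ge2),$$

because each ratio is at most $s_0/K$. Hence $\lambda\le Ks_0^2=t^2$ surely. This proves part (c). ∎

### A.6 Certificates and Regression Risk

*Proof of Corollary 1.* For nonnegative $Z$, we have $\mathbb EZ\le\operatorname{CVaR}_\alpha(Z)\le\mathbb EZ/(1-\alpha)$. The certificate is therefore uniformly positive exactly when

$$\mathbb E\lambda^{-1}=2\int_0^\infty t^{-3}\Pr(\lambda\le t^2)\,dt\tag{11}$$

is uniformly bounded. The upper bounds in Theorems 1–3 ensure this whenever the exponent exceeds two.

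If $\Gamma\le2$, the example in Theorem 1 makes (11) infinite. Solving $\Gamma>2$ in (2) gives part (a).

If $\gamma(K-d_N)_+\le2$, Theorem 3(a) gives $\mathbb E\lambda^{-1}\ge c\log(1/t_0)$ for arbitrarily small $t_0$. Together with Theorem 3(c), this gives part (b). ∎

*Proof of Corollary 2.* The assumption gives every hyperplane through the origin zero mass, so any $d$ sample vectors are almost surely linearly independent. If the smallest eigenvalue is at most $t^2$, Lemma A.1 supplies $d-1$ of them whose unit normal $w$ satisfies $|X_i\cdot w|\le dt$ for every $i$. Fix their indices, condition on them, and apply the assumption to the other $n-d+1$ vectors. A union bound proves the displayed inequality.

Mourtada [3, Theorem 1] shows that, for such nondegenerate square-integrable designs and $n\ge d$, the minimax risk equals the noise variance times

$$\mathbb E\operatorname{tr}\Bigl[\Sigma\Bigl(\sum_iX_iX_i^\top\Bigr)^{-1}\Bigr],\qquad\Sigma=\mathbb EX_1X_1^\top\succ0.$$

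This is finite exactly when the inverse smallest eigenvalue is integrable. By (11), $\gamma(n-d+1)>2$ suffices.

For necessity when $\gamma<1$, take $X=rg$, with $g$ uniform in the unit ball and an independent $r\in[0,1]$ satisfying $\Pr(r\le s)=s^\gamma$. The calculation in (8) verifies the assumption. With probability $t^{\gamma(n-d+1)}$, the last $n-d+1$ radii are at most $t$. A unit normal to the first $d-1$ vectors then has information at most $nt^2$. So (11) diverges when $\gamma(n-d+1)\le2$.

For $\gamma=1$, take a standard Gaussian design. A diagonal entry of its inverse Gram matrix has law $1/\chi^2_{n-d+1}$, whose mean is infinite for $n\le d+1$. ∎
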